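# Finite-time Heterogeneous Cyclic Pursuit in the Plane: Which Norms Give a Time Bound Independent of the Number of Agents?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies planar cyclic pursuit in which each agent's velocity is a positive constant gain times the gradient of a fixed norm of its leader's relative position. The 1-norm gives the coordinatewise signum law of Mukherjee and Kumar, whose time bound does not involve the number $n$ of agents. The Euclidean norm gives the classical bugs, whose worst-case time grows linearly in $n$. All planar norms are classified here. With the least gain normalized to one, the consensus time per unit initial perimeter is bounded uniformly in $n$ and in the gains if and only if the dual unit ball is neither a disc nor an oval of four circular arcs, lenses included. Outside this family, agents starting within unit diameter meet in time $O(\log n)$. For the $p$-norms with $p\ne2$ close to $2$, the best uniform constant has order exactly $1/|p-2|$.

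## I. Introduction

In cyclic pursuit, agent $i$ observes only agent $i+1$, modulo $n$. Linear laws with unequal gains give asymptotic consensus [2]. Mukherjee and Kumar [1] showed that the scalar law $\dot x_i=w_i\operatorname{sign}(x_{i+1}-x_i)$, with $w_i>0$, gives consensus in finite time. In higher dimensions they run it separately along each axis. Their time bound is the initial range divided by the sum of the two least gains, so it does not deteriorate as agents are added.

The other standard vector signum, $e/|e|$, gives the $n$-bug problem [3], [4], which behaves differently. For unit speeds and initial perimeter $P$, the capture time is at most $P/\min\{1,n(1-\cos(2\pi/n))\}$. For large $n$ the regular polygon attains this bound, which has order $nP$ [5].

The two vector signum functions are the gradients of the 1-norm and the 2-norm. It is therefore natural to ask which norms share the scalability of [1]. Existing results do not appear to address this. The perimeter has served as a Lyapunov function for pursuit with imperfect headings [6], and finite-time convergence has been studied for direction-preserving signum functions normalized by $p$-norms [7]. One might expect scalability to come from the sliding modes in [1], or from the decoupling of the axes. It turns out that neither is needed.

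The contributions are as follows. First, a time bound independent of $n$ is proved for all positive gains and every planar norm outside an explicit family. Next, every member of that family is shown to violate such a bound. Besides multiples of the Euclidean norm, the family contains norms for which a pursuit polygon repeatedly flattens and reopens with little loss of size. Finally, the sharp order of the constant is found for $p$-norms near $p=2$. The general upper bound uses the compensated compactness method of Murat and Tartar [8], [9]. Entropies for fields with values in a closed curve have been used in other settings in [10], [11].

Section II collects the tools and Section III states the problems. Section IV proves the upper bound, Section V treats the exceptional norms, and Section VI treats the $p$-norms. Section VII lists what remains open.

## II. Mathematical Foundations

### A. Cyclic Pursuit Driven by a Norm

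Write $|\cdot|$ for Euclidean length, $e=(e^1,e^2)$, $e^\perp=(-e^2,e^1)$, and $a\times b=a^\perp\cdot b$. Unit vectors $u$ are identified with their angles $\theta$. For a norm $h$ on $\mathbb R^2$, let
$$K=\{g: g\cdot e\le h(e)\ \ \forall e\},\qquad \partial h(e)=\{g\in K: g\cdot e=h(e)\}.$$
The system considered is
$$\dot x_i\in w_i\,\partial h(e_i),\qquad e_i=x_{i+1}-x_i,\qquad w_i>0. \tag{1}$$
A solution is an absolutely continuous path satisfying (1) almost everywhere. Solutions exist for all time [12], and they include the Filippov solutions of $\dot x_i=w_i\nabla h(e_i)$.

Let $h_-$ and $h_+$ be the minimum and maximum of $h$ on the unit circle, and put
$$\Gamma=\{(u,g):|u|=1,\ g\in\partial h(u)\}.$$
Thus $u$ is an outer normal of $K$ at $g$. The image of arclength on $\partial K$ under the normal angle is the measure $\rho=h+h''$. It is $\pi$-periodic and determines $h$. Its density is the radius of curvature of $\partial K$, and its atoms correspond to straight sides.

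### B. Analytic Tools

The following standard facts hold at almost every time for Lipschitz functions. Two such functions have equal derivatives where they agree, so a finite maximum or minimum has the derivative of any active member. For convex $f$, one has $\frac{d}{dt}f(e(t))=g\cdot\dot e$ for every $g\in\partial f(e)$. Exceptional times are discarded throughout.

Two results on weak convergence are needed [8], [9].

* *Young measures.* A sequence of measurable maps $U^m$ from a square into $\Gamma$ has a subsequence, and probability measures $\mu_{s,t}$, such that $f(U^m)\to\int f\,d\mu_{s,t}$ weak-$*$ for every continuous $f$.
* *Div–curl lemma, combined with Murat's lemma.* For $k=1,2$, let $(\eta_k^m,\psi_k^m)$ converge weak-$*$ in $L^\infty$ to $(\eta_k,\psi_k)$, with $\partial_t\eta_k^m-\partial_s\psi_k^m$ bounded in $L^1$. Then $\eta_1^m\psi_2^m-\eta_2^m\psi_1^m\to\eta_1\psi_2-\eta_2\psi_1$ weak-$*$.

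## III. Problem Formulation

Let $r_i=|e_i|$ and $w_*=\min_i w_i$. The perimeter $P=\sum_i r_i$ and the diameter $\Delta=\max_{i,j}|x_i-x_j|$ satisfy $2\Delta\le P\le n\Delta$. Let $T$ be the first time at which $P=0$, and define
$$\tau_n(h)=\sup\frac{w_*T}{P(0)},$$
the supremum being over all positive gains and all solutions with $n$ agents and $P(0)>0$.

**Problem 1.** Determine the norms for which $\sup_n\tau_n(h)<\infty$.

**Problem 2.** For the $p$-norms, determine how $\sup_n\tau_n$ behaves as $p\to2$.

**Definition 1.** An *oval norm* is one that, after a rotation, has the form
$$h(e)=\begin{cases}\rho_1|e|+(\rho_2-\rho_1)|e^1|\cos\gamma,& |e^2|\le|e^1|\tan\gamma,\\ \rho_2|e|-(\rho_2-\rho_1)|e^2|\sin\gamma,&\text{otherwise},\end{cases}\tag{2}$$
where $0\le\rho_1\le\rho_2$, $\rho_2>0$ and $0<\gamma<\pi/2$.

Equivalently, $\rho$ is a function equal to $\rho_1$ on two opposite arcs and to $\rho_2$ elsewhere. Then $\partial K$ consists of four tangent circular arcs. The case $\rho_1=\rho_2$ is a disc, and $\rho_1=0$ is a lens.

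**Remark 1.** Let $Z$ be the support of the distributional derivative $\rho'$. It is symmetric under $u\mapsto-u$. A norm that is not oval falls into one of three cases:

* (a) $Z$ has at least six points, possibly infinitely many.
* (b) $Z$ has four points and $\rho$ has an atom.
* (c) $Z$ has two points. Then $\rho$ is a constant plus two atoms, so after a rotation $h(e)=a|e^1|+b|e|$ with $a,b>0$.

Below, $c$ and $C$ denote positive constants that may depend on $h$ and on fixed test functions. They never depend on $n$, the gains or the solution. Time is scaled so that $w_*=1$.

## IV. A Time Bound Independent of the Number of Agents

This section shows that a solution which keeps its perimeter for a long time nearly satisfies many conservation laws. In cases (a) and (b), these laws are incompatible with a bounded diameter.

**Lemma 1.** There are independent vectors $a_1,a_2$, depending only on $h$, such that
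$$N=\sum_{k,i}|a_k\cdot e_i|,\qquad R=\sum_k\Big(\max_i a_k\cdot x_i-\min_i a_k\cdot x_i\Big)$$
are nonincreasing along every solution. Moreover $cP\le N\le CP$, $c\Delta\le R\le C\Delta$, and $2R\le N$.

*Proof.* Take a point of $\partial K$ nearest to the origin and a point farthest from it. They are independent unless $K$ is a disc, in which case choose them so. Each such point $b$ is normal to $K$ at $b$, so $b\in\partial h(b)$. Put $a=b^\perp$. For $e=sb+ta$ and $g\in\partial h(e)$, monotonicity of $\partial h$ between $sb$ and $e$ gives $t\,a\cdot g\ge0$.

Let $y_i=a\cdot x_i$, and suppose these are not all equal. Let $s_i$ be the sign of the first nonzero difference $y_{j+1}-y_j$ with $j\ge i$. Then $s_i\dot y_i=s_j\dot y_j\ge0$. Hence the maximum does not increase, the minimum does not decrease, and
$$\frac d{dt}\sum_i|y_{i+1}-y_i|=\sum_i(s_{i-1}-s_i)\dot y_i\le0.$$
Where all $y_i$ agree, the sum and the range have derivative zero. The remaining claims follow from the independence of $a_1,a_2$ and the closedness of the polygon. ∎

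For $t<T$, let $j$ be the first index at or after $i$ with $e_j\ne0$, and set
$$\omega_i=w_j,\qquad u_i=e_j/r_j,\qquad g_i=\dot x_j/w_j.$$
Then $(u_i,g_i)\in\Gamma$ and $\dot x_i=\omega_ig_i$. Since $\dot x_i\in w_iK$, the effective gain satisfies $1\le\omega_i\le w_i$. With $d_i=u_i\cdot(g_i-g_{i+1})\ge0$,
$$\dot r_i=(\omega_{i+1}-\omega_i)h(u_i)-\omega_{i+1}d_i. \tag{3}$$
Define
$$f_i=(\omega_{i+1}-\omega_i)^+,\qquad E_i=|\omega_{i+1}-\omega_i|+\omega_{i+1}\big(d_i+|g_{i+1}-g_i|^2\big).$$
In particular, $|\dot r_i|\le CE_i$.

**Lemma 2** *(Equalization of gains).* Each $f_i$ is nonincreasing, and $\sum_i f_i(t)\le CP(0)/t$. Further, for $2t<T$,
$$\int_t^{2t}\sum_iE_i\le CP(0). \tag{4}$$

*Proof.* An agent of least gain has $\omega_i\equiv1$. Suppose $\omega_{i+1}$ is nonincreasing. If $e_i=0$ at a nonexceptional time, then $\omega_{i+1}\le w_i$ from then on, and (3) keeps $e_i$ at zero. Thus $\omega_i$ equals $w_i$ up to some time and $\omega_{i+1}\le w_i$ afterwards. By induction around the cycle, every $\omega_i$ is nonincreasing. So is $f_i=(\omega_{i+1}-w_i)^+$.

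Put $F=\sum_if_i=\sum_i(\omega_i-\omega_{i+1})^+$. Fix $s<t$ and let $I=\{i:f_i(t)=0\}$. During $[s,t]$, every index with $\omega_i>\omega_{i+1}$ lies in $I$, and $\sum_If_i\le F(s)-F(t)$. Summing (3) over $I$ and integrating gives
$$0\le P(s)+(t-s)\big[h_+(F(s)-F(t))-h_-F(t)\big].$$
Let $\kappa=h_+/(h_++h_-)<1$. Letting $s\to\sqrt\kappa\,t$ and using Lemma 1 yields
$$tF(t)\le\sqrt\kappa\,\sup_{s<t}sF(s)+CP(0).$$
Taking suprema over bounded intervals proves $tF(t)\le CP(0)$.

This bounds the first term of $E_i$ in (4). The sum of (3) over $i$ then bounds the second. The third is bounded by summing and integrating the identity
$$2\tfrac d{dt}h(e_i)=\omega_{i+1}|g_{i+1}|^2-\omega_i|g_i|^2+(\omega_{i+1}-\omega_i)|g_i|^2-\omega_{i+1}|g_{i+1}-g_i|^2.\qquad∎$$

**Definition 2.** Let $\phi$ be smooth on the unit circle with $\int\phi'\,d\rho=0$, and extend it to be positively homogeneous of degree one. Along $\partial K$, traversed counterclockwise with arclength $\sigma$, the equation
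$$dq=\nabla\phi(u)\cdot dg=\phi'(\theta)\,d\sigma$$
defines a Lipschitz function $q$ up to a constant. The map $\Pi(u,g)=(\phi(u),q(g))$ on $\Gamma$ is called an *entropy pair*.

Every smooth odd $\phi$, and in particular every linear one, gives a pair.

**Lemma 3.** Every entropy pair satisfies
$$\Big|\frac d{dt}\phi(e_i)-\omega_{i+1}q(g_{i+1})+\omega_iq(g_i)\Big|\le CE_i,$$
where $C$ depends only on $h_\pm$, $\|\phi\|_{C^2}$ and $\|q\|_\infty$.

*Proof.* The left side vanishes if $e_i=0$. Otherwise it suffices to show that, for $(u,g)\in\Gamma$ and $g'\in\partial K$,
$$|q(g')-q(g)-\nabla\phi(u)\cdot(g'-g)|\le C\,u\cdot(g-g').$$
If $u\cdot g'<0$, this is immediate from $u\cdot(g-g')\ge h_-$.

Otherwise, join $g$ to $g'$ by an arc of $\partial K$ whose points $\tilde g$ have $u\cdot\tilde g$ nonincreasing. A normal $\tilde u$ on this arc satisfies $(\tilde u+u)\cdot\tilde g\ge h_-$, so $|\tilde u+u|\ge h_-/h_+$. Hence $|\tilde u-u|\le C|u\times\tilde u|$. The left side is therefore at most $C\int|u\times\tilde u|\,d\sigma=C\,u\cdot(g-g')$. ∎

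**Lemma 4** *(Rigidity).* In cases (a) and (b), there is no probability measure $\mu$ on $\Gamma$ whose averages satisfy $\langle u\rangle=0$ and
$$\langle\Pi\times\Pi'\rangle=\langle\Pi\rangle\times\langle\Pi'\rangle\quad\text{for all entropy pairs }\Pi,\Pi'. \tag{5}$$

*Proof.* Suppose $\mu$ exists. Arcs below are sets of directions $u$, identified with their preimages in $\Gamma$.

*Step 1: cutoffs.* Let $U,U'$ be disjoint open arcs that both meet $Z$, and let $A,A'$ be the complementary closed arcs. For each $z\in\mathbb R^2$ there is a pair $\Pi_z$ equal to $z$ on $A$ and to $0$ on $A'$.

To construct it, take $\phi=z^1$ near $A$ and $\phi=0$ near $A'$. Since $\rho'$ vanishes on neither $U$ nor $U'$, corrections supported in these arcs give $\int_U\phi'd\rho$ and $\int_{U'}\phi'd\rho$ any desired values. Choose these to be $z^2$ and $-z^2$, in the appropriate order.

If $U$ and $U'$ are $\mu$-null, then (5) for $\Pi_{(1,0)}$ and $\Pi_{(0,1)}$ gives
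$$\mu(A)=\mu(A)^2. \tag{6}$$

*Step 2: detecting mass.* Let a proper open arc $U$ contain two points of $Z$ and have positive mass. Then some pair supported in $U$ has nonzero average.

Indeed, suppose not. Then $\langle\phi\rangle=0$ for every $\phi\in C_c^\infty(U)$ annihilated by $\rho'$. So the angular marginal of $\mu$ equals $\lambda\rho'$ on $U$, with $\lambda\ne0$, and $\rho$ is a monotone function there. For the same $\phi$,
$$0=\langle q\rangle=-\lambda\int\rho^2\phi'\,d\theta.$$
Hence $\rho^2-\lambda'\rho$ is constant on $U$ for some $\lambda'$. A monotone function with at most two values has at most one jump, contradicting the choice of $U$.

*Step 3: case (a).* Choose three antipodal pairs of points of $Z$. They cut the circle into six closed arcs. Enlarge these slightly to open arcs $U_1,\dots,U_6$ with $U_{k+3}=-U_k$. Each of the two gaps between $\overline U_k$ and $\overline U_{k+3}$ contains a point of $Z$.

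Suppose $U_k$ and $U_{k+3}$ both have positive mass. Step 2 gives pairs $\Pi,\Pi'$ supported in them, with nonzero averages. These averages are parallel by (5). Take $\Pi_z$ equal to $z$ on $U_k$ and to $0$ on $U_{k+3}$. By (5), $\langle\Pi_z\rangle$ is parallel to $\langle\Pi'\rangle$, and hence to $\langle\Pi\rangle$. Therefore
$$\langle\Pi\rangle\times z=\langle\Pi\times\Pi_z\rangle=0$$
for every $z$, which is impossible.

Let $O$ be the union of the null arcs $U_k$. Then $O\cup(-O)$ is the whole circle, so the complement of $O$ consists of closed arcs shorter than $\pi$. One of them has full mass: this is clear if there is only one, and follows from (6) otherwise. This contradicts $\langle u\rangle=0$.

*Step 4: case (b).* Rotate so that $\rho$ has atoms of mass $m_0$ at $0$ and $\pi$. Take $\chi\in C_c^\infty(-1,1)$ with $\chi'(0)=1$, and put
$$\phi_\epsilon(\theta)=\epsilon\chi(\theta/\epsilon)-\epsilon\chi((\theta-\pi)/\epsilon).$$
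Then $\phi_\epsilon\to0$ uniformly. Suitably normalized, $q_\epsilon$ is bounded and tends to $m_0$ on $(0,\pi)$ and to $0$ on $(\pi,2\pi)$.

Apply (5) to this pair and the pair with $\phi=\sin\theta$. As $\langle\sin\theta\rangle=0$, the limit gives $\langle(\sin\theta)^+\rangle=0$. Together with $\langle u\rangle=0$, this forces mass $1/2$ at each of the directions $0$ and $\pi$. Both open half-circles are null and meet $Z$, contradicting (6). ∎

**Theorem 1.** Let $h$ be a planar norm that is not oval. There is $C=C(h)$ such that, for every $n$, all positive gains, and every solution of (1) with $P(0)>0$,
$$T\le\frac{C\,\Delta(0)}{w_*}\log\frac{P(0)}{\Delta(0)}. \tag{7}$$
In particular, $\tau_n(h)\le C$ and $T\le C\Delta(0)\log n/w_*$.

*Proof.* In case (c), the range of the first coordinates decreases at rate at least $2a$ whenever it is positive. Once it vanishes, the range of the second decreases at rate at least $2b$. This gives (7).

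In cases (a) and (b), it suffices to find $C_1$ such that every solution satisfies
$$N(C_1R(0))\le N(0)/2. \tag{8}$$
Indeed, iterating (8) and using Lemma 1 gives $T\le C_1\sum_{k\ge0}\min\{R(0),2^{-k}N(0)\}$, which implies (7).

Suppose (8) fails. After scaling space and time, for each integer $m$ there is a solution with $R(0)=1$ and $N(2m^2)>N(0)/2$. On $[0,2m^2]$ it satisfies $P\ge cP(0)$ and $\Delta\le C$.

*Selecting a piece of the solution.* By (4), some interval $W\subset[m^2,2m^2]$ of length $m$ has $\int_W\sum_iE_i\le CP(0)/m$. Give edge $i$ the length and cost
$$\ell_i=\max_Wr_i\le C,\qquad b_i=\int_WE_i\,dt+m\sup_Wf_i.$$
Then $\sum_i\ell_i\ge cP(0)$, and Lemma 2 gives $\sum_ib_i\le CP(0)/m$.

Tile an $s$-axis periodically by intervals of lengths $\ell_i$, in cyclic order. Edges with $\ell_i=0$ are omitted, since their endpoints move identically during $W$. Averaged over its position, an interval of length $m$ meets tiles of total cost
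$$\sum_ib_i(m+\ell_i)\Big/\sum_i\ell_i\le C.$$
Fix an interval with cost at most $C$, and relabel the tiles meeting it $1,\dots,k$. Then
$$\max_{j\le k+1}\omega_j\le\omega_1+\frac Cm\ \text{ on }W,\qquad\int_W\max_{j\le k+1}|\omega_j-\omega_1|\,dt\le C. \tag{9}$$
Introduce the time $dt'=\omega_1dt$. As $\omega_1\ge1$, the window $W$ has $t'$-length at least $m$. Keeping its first $m$ units gives an $m\times m$ square. Define $U^m=(u_i,g_i)$ over tile $i$.

*Passing to the limit.* Fix an entropy pair. Over tile $i$, put $\eta=\phi(e_i)/\ell_i$, and let $\psi$ interpolate linearly in $s$ from $\omega_iq(g_i)/\omega_1$ to $\omega_{i+1}q(g_{i+1})/\omega_1$. Both functions are uniformly bounded, and $\psi$ is continuous in $s$. On the square,
$$\iint|\partial_{t'}\eta-\partial_s\psi|\le C,\qquad\iint|\eta-\phi(U^m)|\le Cm,\qquad\iint|\psi-q(U^m)|^2\le Cm.$$
The first estimate follows from Lemma 3. The second follows from $\ell_i-r_i\le C\int_WE_i$. The third follows from (9) and the term $\omega_{i+1}|g_{i+1}-g_i|^2$ of $E_i$.

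After rescaling to the unit square, all three integrals are $O(1/m)$. Let $\mu_{s,t}$ be Young measures of $U^m$. The div–curl lemma, applied to a countable uniformly dense family of pairs, shows that almost every $\mu_{s,t}$ satisfies (5).

For linear $\phi$, the integral of $\eta$ over an $s$-interval is $\phi$ applied to a chord of the polygon. It is $O(1/m)$ after rescaling, because $\Delta\le C$. Thus $\eta\to0$ weakly, and $\langle u\rangle=0$ almost everywhere. This contradicts Lemma 4. ∎

**Remark 2.** Formally, for equal gains and closely spaced agents, the direction of the line of sight obeys $\theta_t=\rho(\theta)\theta_s$. A nonconstant $\rho$ steepens bends into corners, where the polygon loses length. This picture motivates the proof but is not used in it.

## V. The Exceptional Norms

This section proves the converse of Theorem 1. All gains equal one, so every $r_i$ is nonincreasing by (3). The following observation is used twice. If agent $i$ is nearest to a point $z$, with $e_i\ne0$ and $x_i-z=d\nu$ for a unit vector $\nu$ and $d>0$, then $|x_{i+1}-z|\ge d$ gives
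$$\nu\cdot u_i\ge-r_i/(2d). \tag{10}$$

**Lemma 5.** For any norm, let $\delta=\max_\Gamma|u\times g|$. For $n\ge7$,
$$\tau_n(h)\ge\frac1{4\pi(\delta+2\pi h_+/n)}.$$

*Proof.* Start from the regular polygon inscribed in the unit circle, so that $r_i\le2\pi/n<1$ and $P(0)\le2\pi$. While $d=\min_i|x_i|\ge1/2$, the polygon avoids the origin and continues to wind around it, so consensus has not occurred. During this time, (10) gives $\dot d\ge-\delta-2\pi h_+/n$. ∎

This covers the disc, where $\delta=0$. For the other ovals, scale (2) so that $\rho_2-\rho_1=1$, which only rescales time. Use the linear coordinates
$$\xi(x)=x^1/\cos\gamma,\qquad\zeta(x)=x^2/\sin\gamma.$$
Distances remain Euclidean in $x$. A unit vector $u$ has $\max(|\xi(u)|,|\zeta(u)|)\ge1$, and $g=\nabla h(u)$ is given by
$$(\xi(g),\zeta(g))=\begin{cases}(\rho_1\xi(u)+\operatorname{sign}\xi(u),\ \rho_1\zeta(u)),&|\xi(u)|\ge|\zeta(u)|,\\(\rho_2\xi(u),\ \rho_2\zeta(u)-\operatorname{sign}\zeta(u)),&|\xi(u)|\le|\zeta(u)|.\end{cases}\tag{11}$$

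Let $n$ be even. Space the agents equally along the path from $(\xi,\zeta)=(-1,-1)$ to $(1,1)$ and back. Then $P(0)=4$ and $r_i\le r:=4/n$. Put
$$A=\max_i|\xi_i-\zeta_i|,\qquad B=\max_i|\xi_i+\zeta_i|.$$
A cyclic sequence is called *unimodal* if, from some starting index, it weakly increases and then weakly decreases.

**Lemma 6.** There is a solution with these initial data such that, at all times, $x_{i+n/2}=-x_i$, both coordinate sequences are unimodal, and $A+B\le2$.

*Proof.* Replace $\nabla h(e)$ by the Lipschitz field $\min(1,|e|/\epsilon)\nabla h(e)$. Symmetry is then preserved by uniqueness. By (11), each velocity coordinate is a nonnegative multiple of the same coordinate of $e_i$. A small Euler step therefore samples the piecewise linear interpolant of each coordinate sequence in cyclic order, which preserves unimodality.

A closed set preserved by all sufficiently small Euler steps at each of its points is invariant under a Lipschitz flow (Nagumo's theorem [12]). A subsequential limit as $\epsilon\to0$ thus solves (1) and has the first two properties.

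Let $\|e\|=\max(|\xi(e)|,|\zeta(e)|)$ and $G(v)=\max(|\xi(v)|,|\zeta(v)|+1)$. By (11), a functional among $\pm\xi,\pm\zeta$ that attains $\|e_i\|>0$ is a subgradient of $G$ at $g_i$. Hence
$$\tfrac d{dt}\|e_i\|\le G(g_{i+1})-G(g_i),$$
and this also holds when $e_i=0$. So $\sum_i\|e_i\|\le4$. Finally, $2\|e\|=|\xi(e)-\zeta(e)|+|\xi(e)+\zeta(e)|$, and symmetry gives $\sum_i\|e_i\|\ge2(A+B)$. ∎

The next two lemmas concern this solution. They assume $C_0n^{-1/2}\le\beta\le c_0$, for a sufficiently large $C_0$ and a sufficiently small $c_0$.

**Lemma 7** *(A flat polygon reopens).* There is a constant $M\ge1$ with the following property. If $B(t_0)\ge2-\beta$, then at time $t_0+4\beta$ the polygon winds once counterclockwise around the segment
$$\Omega_0=\{\xi=\zeta,\ |\zeta|\le1-6M\beta\},$$
and every agent is at distance at least $c\beta$ from $\Omega_0$.

*Proof.* Take $t_0=0$. Then $A(0)\le\beta$, and $Y=\max_i\zeta_i$ satisfies $Y(0)\ge1-\beta$.

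Call an agent *extreme* if $|\zeta_i|=Y$. Any other agent is *rising* or *falling*, according to its place in the unimodal sequence. It is rising exactly when $\zeta_j<\zeta_i<\zeta_k$ for some $j<i<k<j+n$, and similarly for falling. Both conditions are open in time.

For $0\le t\le4\beta$, put
$$\Lambda(\zeta,t)=\beta^{-1}\big[(|\zeta|-1+M(\beta+t))^+\big]^2,\qquad y_i=\xi_i-\zeta_i+\Lambda(\zeta_i,t).$$
Speeds are bounded. Hence, for large $M$, every extreme agent has $y_i\ge(M-1)^2\beta-C\beta>2\beta$. It follows that
$$y=\min\{2\beta,\ y_i\ (i\text{ rising})\}$$
is locally the minimum of a fixed finite family of Lipschitz functions. Also $y(0)\ge-\beta$.

When $y<2\beta$, choose a minimizing rising agent with $e_i\ne0$. Its leader is rising or extreme, so $y_{i+1}\ge y_i$. Taylor's formula gives
$$\zeta(u_i)-\xi(u_i)\le C|\Lambda_\zeta|+Cr/\beta.$$
Since $\zeta(u_i)\ge0$, (11) gives
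$$\xi(g_i)-\zeta(g_i)\ge1-C\big(\zeta(u_i)-\xi(u_i)\big)^+.$$
The constants here do not depend on $M$, and $\Lambda_t=M|\Lambda_\zeta|$. Therefore
$$\dot y\ge1+(M-C)|\Lambda_\zeta|-Cr/\beta\ge\tfrac12,$$
and $y(4\beta)\ge\beta$.

At that time, rising agents in the band $|\zeta|\le1-5M\beta$ have $\xi-\zeta\ge\beta$. By symmetry, falling agents there have $\xi-\zeta\le-\beta$. Every edge that meets the narrower band $|\zeta|\le1-6M\beta$ has both ends in the wider one. Both conclusions follow. ∎

**Lemma 8** *(Transfer to the other diagonal).* If $B(t_0)\ge2-\beta$, then $A(t_1)\ge2-12M\beta$ for some $t_1\ge t_0+1$.

*Proof.* Measure time from $t_0+4\beta$. Put $b=2-12M\beta\ge1$ and
$$\Omega_t=\{|\xi-\zeta|\le t,\ |\xi+\zeta|\le b-t\},\qquad0\le t\le b.$$
The support function of $\Omega_t$ in a unit direction $\nu$ has time derivative
$$H(\nu)=-\operatorname{sign}(\nu^1\nu^2)\min(|\nu^1|\cos\gamma,\ |\nu^2|\sin\gamma).$$
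By (11), $H(\nu)=\nu\cdot\nabla h(\nu^\perp)$.

Let $d$ be the least distance from an agent to $\Omega_t$. As long as $d>r$, the polygon avoids $\Omega_t$ and has winding number one around it. Choose a nearest agent with $e_i\ne0$, and let $z$ be its nearest point in $\Omega_t$. Write $x_i-z=d\nu$ and $\epsilon=r/(2d)$. Then $\dot d=\nu\cdot g_i-H(\nu)$, and $\nu\cdot u_i\ge-\epsilon$ by (10).

Along the unit circle, $\partial_\theta(\nu\cdot\nabla h)=\rho\,\partial_\theta(\nu\cdot u)$ with $0\le\rho\le\rho_2$. Integrating from $\pm\nu^\perp$ to $u_i$ gives
$$\nu\cdot g_i\ge\pm H(\nu)-\rho_2\epsilon\qquad\text{when }\pm u_i\cdot\nu^\perp\ge0.$$
Thus $\dot d\ge-C\epsilon$, provided that $u_i\cdot\nu^\perp\ge0$ whenever $H(\nu)>\epsilon$.

To check this, suppose $H(\nu)>\epsilon$. By symmetry, assume $\nu^1>\epsilon$ and $\nu^2<-\epsilon$. Every edge has length at most $r$ and ends at distance at least $d$ from $z$. So the polygon avoids the open disc of radius $d\sqrt{1-\epsilon^2}$ about $z$, and the winding number is one on that disc. The disc contains $(z^1,x_i^2)$, which lies directly to the left of $x_i$.

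If $u_i^2<0$, a generic horizontal line just below $x_i$ is crossed downward to the right of a point of the disc. By unimodality, that line is crossed upward only once. The winding number at the point is then at most zero, a contradiction. Hence $u_i^2\ge0$. The same argument with vertical lines and the point $(x_i^1,z^2)$ gives $u_i^1\ge0$. Both coordinates of $\nu^\perp$ are positive, so $u_i\cdot\nu^\perp\ge0$.

It follows that $\frac d{dt}(d^2)\ge-Cr$ as long as $d>r$. Since $d(0)\ge c\beta$ and $C_0$ is large, $d>r$ throughout $[0,b]$. The polygon therefore winds around $\Omega_b$, which must lie in its convex hull. This gives $A\ge b$. ∎

**Theorem 2.** Every oval norm satisfies $\tau_n(h)\ge c\log n$ for all large $n$. Consequently, a planar norm has $\sup_n\tau_n(h)<\infty$ if and only if it is not oval.

*Proof.* Lemma 5 treats the disc. For the other ovals, the reflection $\zeta\mapsto-\zeta$ preserves the law and the properties in Lemma 6. So Lemma 8 also holds with $A$ and $B$ exchanged.

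Start from $B(0)=2$ and $\beta=C_0n^{-1/2}$. Each application takes at least one unit of time and multiplies $\beta$ by $12M$. At least $c\log n$ applications are possible before $\beta$ exceeds $c_0$, and $P(0)=4$. For odd $n$, duplicate one agent. Theorem 1 gives the other implication. ∎

**Remark 3.** Four-arc ovals are the traditional compass approximation to an ellipse. Nevertheless, a noncircular ellipse $K$ falls under Theorem 1, since its radius of curvature is nowhere locally constant.

## VI. Application to the $p$-Norms

For $1<p<\infty$, the norm $\|\cdot\|_p$ has
$$\rho(\theta)=(p-1)|\sin\theta\cos\theta|^{p-2}\,\|u\|_p^{1-2p}. \tag{12}$$
For $p\ne2$, this function is analytic and nonconstant on each open quadrant. For $p=1$ and $p=\infty$, the set $K$ is a square. Thus Theorem 1 applies to every $p\ne2$. Near $p=2$, an explicit moment functional replaces the compactness argument and solves Problem 2.

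**Theorem 3.** There are absolute constants $c,C,\epsilon_0>0$ such that, for $0<|p-2|\le\epsilon_0$,
$$\frac c{|p-2|}\le\sup_n\tau_n(\|\cdot\|_p)\le\frac C{|p-2|}.$$
In this range, (7) holds with the constant $C/|p-2|$.

*Proof.* Put $\epsilon=p-2$. On the unit circle $|\nabla h(u)-u|\le C|\epsilon|$, so Lemma 5 gives the lower bound. For the upper bound, take $a_1,a_2$ along the coordinate axes. The constants of Lemmas 1–3 are then uniform in $p$.

Fix a small $a>0$. Since $\int_0^a d\theta/\theta$ diverges, there is $\phi\in C_c^\infty(0,a)$ with $0\le\phi\le a$ and $\int\phi\,d\theta/\theta=1$. Let $q(\theta)=\int_0^\theta\rho\phi'$ on the first quadrant. Extend both functions to be even in $u^1$ and odd in $u^2$. This gives an entropy pair $(\phi_2,q_2)$, and exchanging coordinates gives $(\phi_1,q_1)$.

By (12), $(\rho-1)/\epsilon$ converges uniformly on the support of $\phi$ as $\epsilon\to0$. The limit is $\log\theta$ plus a fixed function in $C^1[0,\pi/4]$. Integration by parts gives, uniformly on the first quadrant,
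$$\frac{\phi-q}{\epsilon}\longrightarrow\int_0^\theta\frac{\phi(s)}s\,ds-\phi(\theta)\log\theta+O(a).$$
Multiplied by $\sin\theta$, this limit equals $\sin\theta+O(a)$.

Set $\Phi=(\phi_1,\phi_2)$, $Q=(q_1,q_2)$, and
$$\Theta=g\cdot\Phi-u\cdot Q=(g-u)\cdot\Phi+u\cdot(\Phi-Q).$$
Then $\Theta/\epsilon=|u^1|+|u^2|+O(a)+o(1)$. Choose $a$, and then $\epsilon_0$, so that $\Theta/\epsilon\ge1/2$ everywhere.

By the parities, $\int\Phi\cdot u^\perp d\theta=0$, so there is a periodic $\chi$ with $\chi'=\Phi\cdot u^\perp$. Place the origin at $x_1(0)$ and define
$$J=\sum_i\big[x_{i+1}\cdot\Phi(e_i)-r_i^2\chi(u_i)\big].$$
Each coordinate of $g_i$ has the sign of that of $u_i$, so the agents stay in their initial bounding box until $T$. Hence $|x_i|\le R(0)$ and $|J|\le CR(0)N(0)$.

The vector $\Phi(e)-\nabla(|e|^2\chi)$ is a bounded multiple of $e$. Its product with $\dot e_i$ is therefore $O(r_i|\dot r_i|)$. Using $\dot x_{i+1}=\dot x_i+\dot e_i$, Lemma 3 and summation by parts,
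$$\dot J=\sum_i\omega_ir_i\,\Theta(u_i)+O\Big(R(0)\sum_iE_i\Big).$$
For $2t<T$, integrate over $[t,2t]$ and apply (4). Since $\omega_i\ge1$ and $N$ is nonincreasing,
$$|\epsilon|\,t\,N(2t)\le CR(0)N(0).$$
This proves (8) with $C_1=C/|\epsilon|$, and the upper bounds follow. ∎

## VII. Conclusions

Among planar norm-gradient laws with positive constant gains, a time bound per unit perimeter that is independent of the number of agents fails exactly for the oval norms. The scalability found in [1] therefore requires neither decoupled axes nor switching lines. It holds for every $p$-norm other than the Euclidean one.

Several questions remain open. The constant in Theorem 1 comes from compactness and is not explicit in general, and the logarithm in (7) has not been shown to be necessary. For noncircular ovals, only a logarithmic lower bound on $\tau_n$ has been proved, and the true growth rate is undetermined. The entropy pairs used here are specific to the plane, so higher dimensions need a different argument.

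## References

[1] D. Mukherjee and S. R. Kumar, "Finite-time heterogeneous cyclic pursuit with application to target interception," arXiv:1811.10827, 2018.

[2] A. Sinha and D. Ghose, "Generalization of linear cyclic pursuit with application to rendezvous of multiple autonomous agents," *IEEE Trans. Automat. Control*, vol. 51, 2006.

[3] A. M. Bruckstein, N. Cohen, and A. Efrat, "Ants, crickets and frogs in cyclic pursuit," technical report, Technion, 1991.

[4] T. Richardson, "Non-mutual captures in cyclic pursuit," *Ann. Math. Artif. Intell.*, vol. 31, 2001.

[5] D. Gekhtman, "Cyclic pursuit on compact manifolds," *Pacific J. Math.*, vol. 289, 2017; arXiv:1602.03259, Section 3.

[6] J. Yu, S. M. LaValle, and D. Liberzon, "Rendezvous without coordinates," *IEEE Trans. Automat. Control*, vol. 57, 2012.

[7] J. Wei, B. Besselink, J. Wu, H. Sandberg, and K. H. Johansson, "Finite-time consensus protocols for multi-dimensional multi-agent systems," arXiv:1705.02189, 2017.

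[8] L. Tartar, "Compensated compactness and applications to partial differential equations," in *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium*, vol. IV, Pitman, 1979.

[9] L. C. Evans, *Weak Convergence Methods for Nonlinear Partial Differential Equations*, CBMS 74, American Mathematical Society, 1990.

[10] A. DeSimone, S. Müller, R. V. Kohn, and F. Otto, "A compactness result in the gradient theory of phase transitions," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 131, 2001.

[11] X. Lamy, A. Lorent, and G. Peng, "On regularity and rigidity of $2\times2$ differential inclusions into non-elliptic curves," arXiv:2404.02121, 2024.

[12] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, 1984.
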